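\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\diag}{\operatorname{diag}}

\title{Gradient Noise Makes Data-Topology Compatibility Necessary\\ for Agreement in Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized learning, agents exchanged by a symmetry of the data and the topology have the same stationary distribution. We prove the converse, and we determine how closely agents must agree when no symmetry exists. Given two agents, let $g$ be the least number of independent cycles in a rooted pattern whose weighted counts distinguish them. For decentralized SGD with step size $\eta$, batch size $B$ and smooth strongly convex losses, their distributions agree on smooth test functions up to $O((\eta/B)^g)$, uniformly in time and in the network. The exponent is attained for every pair of agents in every finite network. Equitable partitions correspond to $g\ge1$, automorphism orbits correspond to $g=\infty$, and every intermediate value occurs. For ridge and regularized logistic regression, with almost every choice of features and hyperparameters, the stationary law of one agent determines the whole network up to isomorphism. This holds even for scalar models with two samples per data type. On bounded-degree networks with finitely many edge weights, approximate agreement is equivalent to local isomorphism, with thresholds independent of the number of agents.
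\end{abstract}

\section{Introduction}

Decentralized learners with different data need not reach consensus. When communication and local gradients have comparable strength, each agent settles into its own stationary distribution. \citet{xu2026} showed that these distributions can form groups without any clustering step. In a quadratic model with Gaussian noise, agents in one orbit of a data-preserving automorphism group share a marginal law, and the agreement degrades by $O(\varepsilon)$ under an $\varepsilon$-perturbation of the coefficients.

This condition is sufficient, but it is restrictive, since most networks have no nontrivial automorphism. It is also unnecessary in the absence of noise, where agents synchronize along equitable partitions \citep{stewart2003,schaub2016}. Independent minibatches destroy the invariant subspaces behind that fact. We therefore ask:
\begin{quote}\it\centering
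Which agents of a stochastic decentralized learner are statistically alike, and to what accuracy?
\end{quote}
Our answer is:
\begin{quote}\it\centering
Each power of the noise level $\eta/B$ reveals one more cycle of the network. Exact agreement generically requires an automorphism.
\end{quote}

We establish this in three steps. First, we attach an integer $g(u,v)$, the splitting rank, to each pair of agents, and prove that $(\eta/B)^{g(u,v)}$ is the sharp order of their disagreement. The result concerns the discrete algorithm with nonquadratic losses and minibatch noise. Second, we show that the rank interpolates between equitable partitions and orbits. It can be finite and linear in the number of agents, whereas the Gaussian model cannot distinguish any pair with $g\ge2$. Third, we prove that standard regression models distinguish all pairs that are not related by an isomorphism. This holds on infinite networks too, so compactness gives a characterization of approximate agreement.

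\subsection{Related works}

\paragraph{Symmetry and synchrony in networks.}
Robust synchrony of deterministic networks is characterized by balanced colorings \citep{stewart2003}, and by external equitable partitions under diffusive coupling \citep{schaub2016}. For stochastic networks, \citet{sorrentino2019} and \citet{xu2026} derive common statistics from automorphisms. Marginal laws of interacting processes are also known to be continuous under local convergence of graphs \citep{oliveira2020,lacker2023}. The stochastic results pass from structure to agreement. We prove converses and identify the levels between the deterministic and the stochastic criteria.

\paragraph{Small-noise expansions.}
\citet{dieuleveut2020} expand the stationary moments of SGD in the step size. \citet{versini2026} obtain first-order bias and variance expansions for decentralized SGD with a fixed gossip matrix, and \citet{li2026} study non-Gaussian local laws. Grading diagrams by loop number is classical in physics and has been applied to network dynamics \citep{ocker2017}. Our sharpness proof uses a summation over time orderings from stochastic quantization \citep{parisi1981,damgaard1987}. What we add is a remainder bound uniform over networks, and a proof that every distinguishing pattern of least rank can be detected at its loop order.

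\paragraph{Homomorphism counts.}
Counts of all patterns determine a graph \citep{lovasz1967}, while tree counts correspond to color refinement \citep{dvorak2010,dell2018}. Our examples are a rooted form of the construction of \citet{cai1992}, analyzed by the parity method of \citet{roberson2022}; see \citet{neuen2026} for other strict hierarchies. Random node features are known to make suitably designed message-passing networks universal \citep{abboud2021}. In our necessity theorem the update rule is prescribed, the noise may take only two values, and one scalar marginal is observed.

\section{Preliminaries}

\paragraph{Networks.}
A network $\mathcal G=(V,C,\tau)$ has symmetric weights $C_{ij}\ge0$ with $C_{ii}=0$, and data types $\tau:V\to\{1,\dots,q\}$. Its Laplacian has entries $L_{ij}=-C_{ij}$ for $i\ne j$ and $L_{ii}=\sum_jC_{ij}\le D$, where $D>0$. Isomorphisms and automorphisms preserve weights and types. The ball $\mathcal B_r(u)$ is the rooted network induced by the agents within $r$ edges of $u$. Networks are finite except in Section~\ref{sec:nec} and its proofs. They may be disconnected, so agents of different networks can be compared.

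\paragraph{Decentralized learning.}
A \emph{learning problem} consists of an initial point $w^0\in\R^m$, a compact convex set $\Theta\subset\R^d$, a distribution $P_c$ on $\Theta$ for each type $c$, and a loss $\ell(w;\theta)$. The loss is $C^\infty$ in $w$ and affine in $\theta$, and
\[
\mu I\preceq\nabla^2\ell(w;\theta)\preceq MI\qquad(w\in\R^m,\ \theta\in\Theta)
\]
for some $0<\mu\le M$. Arbitrary finite datasets with such sample losses are covered by letting $\theta$ be the indicator vector of a sample.

\paragraph{Optimization dynamics.}
Let $\theta_{t,i}$ be the average of $B$ independent draws from $P_{\tau(i)}$, independently over $(t,i)$. Decentralized SGD starts from $w_i(0)=w^0$ and iterates
\begin{equation}\label{eq:sgd}
w_i(t+1)=w_i(t)-\eta\Big[\nabla\ell(w_i(t);\theta_{t,i})+\sum_jL_{ij}w_j(t)\Big],\qquad 0<\eta\le\frac1{D+M}.
\end{equation}
This is the constant-step form of the training rule of \citet{xu2026}. The Jacobian of one step has blocks satisfying
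\begin{equation}\label{eq:jac}
\|J_{ii}\|\le1-\eta L_{ii}-\eta\mu,\qquad\|J_{ij}\|=\eta C_{ij}\quad(i\ne j).
\end{equation}
Each step therefore contracts distances in the norm $\sup_i|w_i|$ by the factor $1-\eta\mu$. The iterates stay in the ball of radius $R=\max\{|w^0|,\sup_\Theta|\nabla\ell(0;\theta)|/\mu\}$. There is a unique bounded solution indexed by $t\in\mathbb Z$. We write $\nu_u$ for its marginal law at agent $u$, which is the limit law of $w_u(t)$.

\paragraph{Patterns.}
A \emph{pattern} $F$ is a finite connected multigraph, possibly with loops, with a root $o$ and a type at each vertex. Its cycle rank is $\beta(F)=|E(F)|-|V(F)|+1$. Its count at $u$ is
\begin{equation}\label{eq:hom}
\hom_u(F)=\sum_{\phi}\prod_{ab\in E(F)}L_{\phi(a)\phi(b)},
\end{equation}
where $\phi:V(F)\to V$ ranges over type-preserving maps with $\phi(o)=u$.

\section{Main results}

\subsection{The order of statistical agreement}

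\begin{definition}[Splitting rank]
The splitting rank of two agents is
\[
g(u,v)=\min\{\beta(F):\hom_u(F)\ne\hom_v(F)\}\in\{0,1,2,\dots,\infty\}.
\]
\end{definition}

The rank depends only on the topology and on the placement of the data types. Write $\operatorname{gap}(u,v)$ for the Euclidean distance between the means of $\nu_u$ and $\nu_v$.

\begin{theorem}[Sharp order of agreement]\label{thm:order}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Agreement.} Fix a learning problem, $f\in C^\infty(\R^m)$ and an integer $k\ge0$. There is $K<\infty$ such that, on every finite network, for all $B$ and all $\eta$ as in \eqref{eq:sgd},
\[
g(u,v)\ge k\quad\Longrightarrow\quad\sup_{t\ge0}\big|\E f(w_u(t))-\E f(w_v(t))\big|\le K(\eta/B)^k .
\]
The same bound holds for $\nu_u$ and $\nu_v$.
\item \emph{Separation.} Fix a finite network and agents with $g=g(u,v)<\infty$. There are a learning problem $\mathcal P^1$ with finite datasets, in some dimension $m_0$, and $c,\eta_0>0$ such that
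\[
\operatorname{gap}(u,v)\ge c(\eta/B)^g\qquad\text{for all }\eta\le\eta_0\text{ and }B\ge1.
\]
\item \emph{Typical mixtures separate.} Let $\mathcal P^0$ be any problem with real-analytic loss in dimension $m\ge m_0$. Then $\mathcal P^1$ and $\eta_0$ in (ii) can be chosen, in dimension $m$, with the following property. If $\operatorname{gap}_\lambda$ refers to the loss $(1-\lambda)\ell^0(w;\theta^0)+\lambda\ell^1(w;\theta^1)$ with independent samples from the two problems, then
\[
\lim_{\delta\downarrow0}\ \sup_{\eta\le\eta_0,\ B\ge1}\operatorname{Leb}\big\{\lambda\in[0,1]:\operatorname{gap}_\lambda(u,v)<\delta(\eta/B)^g\big\}=0 .
\]
\end{enumerate}
\end{theorem}

The constant in (i) involves neither the number of agents nor a spectral gap nor $D$. Since rescaling $L$ preserves $g$, part (i) also covers a fixed symmetric gossip matrix with diagonal entries at least $\eta M$. Taking $f$ to be the population loss of the common type of $u$ and $v$ shows that their risks agree to the same order. Part (iii) says that, for any fixed small range of mixing weights, most admixtures in that range already attain the exponent.

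\subsection{From equitable partitions to orbits}

A partition is \emph{externally equitable} if each cell has a single type and, for all distinct cells $S$ and $S'$, the sum $\sum_{j\in S'}C_{ij}$ is constant over $i\in S$.

\begin{theorem}[Levels of the splitting rank]\label{thm:rank}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $g(u,v)\ge1$ if and only if $u$ and $v$ share a cell of the coarsest externally equitable partition.
\item If $g(u,v)\ge2$, then $u$ and $v$ have identical laws at all times in every Gaussian model
\[
dw_i=-\Big[Q_{\tau(i)}(w_i-w^\star_{\tau(i)})+\sum_jL_{ij}Hw_j\Big]dt+\sigma_{\tau(i)}\,d\mathsf B_i,\qquad w_i(0)=w^0,
\]
driven by independent Brownian motions $\mathsf B_i$.
\item $g(u,v)=\infty$ if and only if an automorphism maps $u$ to $v$. If all edge weights are equal, a finite $g(u,v)$ is at most the number of edges.
\item For each $k\ge1$ there is a connected network with $8k+4$ agents, unit weights and maximum degree at most $6$ that contains agents with $g(u,v)=k$.
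\end{enumerate}
\end{theorem}

Parts (i) and (iii) adapt the classical results on homomorphism counts to our setting. By (iii) and (iv), the largest finite exponent among unit-weight networks with $N$ agents and degree at most $6$ is of order $N$. By (ii) and (iv), automorphisms are not necessary for agreement in the model of \citet{xu2026}, whatever its coefficients. The next result shows that this is an effect of the Gaussian approximation.

\subsection{Necessity of data-topology compatibility}\label{sec:nec}

Here networks are connected and locally finite, possibly infinite, with $L_{ii}\le D$. Fix $D$, a dimension $m\ge1$ and a batch size $B\ge1$. Each type $c$ has a fixed finite number of samples, at least two, drawn uniformly with replacement. Sample $\iota$ has a feature vector $x_{c,\iota}\in\R^m$ and loss
\[
\Lambda_{c,\iota}(\langle x_{c,\iota},w\rangle)+\tfrac\mu2|w|^2 .
\]
The functions $\Lambda_{c,\iota}:\R\to\R$ are fixed and real analytic, with $0\le\Lambda''\le M_0$ and $\Lambda'(0)\Lambda''(0)\ne0$. This includes ridge regression with nonzero responses and logistic regression with arbitrary labels. The parameters $\vartheta=(\eta,\mu,x)$ range over the connected open set
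\[
\mathcal U=\big\{\eta>0,\ \mu>0,\ \eta\big(D+\mu+M_0\max|x_{c,\iota}|^2\big)<1\big\}.
\]

\begin{theorem}[One marginal determines the network]\label{thm:rigid}
If the rooted networks $(\mathcal G,u)$ and $(\mathcal G',v)$ are not isomorphic, then $\nu_u\ne\nu_v$ for all $\vartheta$ outside a closed null subset of $\mathcal U$. Consequently, for almost every $\vartheta$, simultaneously for all finite connected networks with rational weights,
\[
\nu_u=\nu_v\quad\Longleftrightarrow\quad(\mathcal G,u)\cong(\mathcal G',v).
\]
In particular, the groups of agents with a common stationary law are exactly the automorphism orbits.
\end{theorem}

For the approximate version, draw $\vartheta$ uniformly from a closed ball of positive radius in $\mathcal U$. Let $\mu_0$ be the least value of $\mu$ on that ball, and set $\mathsf d(u,v)=\E_\vartheta W_2(\nu_u,\nu_v)$.

\begin{corollary}[Approximate agreement is local symmetry]\label{cor:local}
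Restrict the edge weights to a fixed finite set. There are $K<\infty$ and numbers $\delta_r>0$, independent of the networks, such that for every $r\ge0$,
\[
\mathsf d(u,v)<\delta_r\quad\Longrightarrow\quad\mathcal B_r(u)\cong\mathcal B_r(v)\quad\Longrightarrow\quad\mathsf d(u,v)\le K\Big(\frac D{D+\mu_0}\Big)^r .
\]
\end{corollary}

Thus $\mathsf d(u_n,v_n)\to0$ along a sequence of networks exactly when the two agents have isomorphic neighborhoods of diverging radius.

\section{Development of theory}

This section derives Theorem~\ref{thm:order}(i) from three lemmas and describes the two separation arguments. The remaining proofs are in Appendices~\ref{app:proofs} and~\ref{app:case}. In this section and in the proofs of its lemmas, $K$ denotes constants depending only on $\ell,\Theta,w^0,f$ and the orders of differentiation.

\subsection{Influence of the minibatches}

Fix $t$. A \emph{site} is a pair $z=(s,j)$ with $0\le s<t$ and $j\in V$, and its type is $\tau(j)$. Regard $\Phi_u=f(w_u(t))$ as a function of $\theta=(\theta_z)$, and write $\partial_z^\alpha$ for the derivative in coordinate $\alpha$ of $\theta_z$.

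Let $\pi$ be a partition of $\{1,\dots,p\}$, and call $\ex\pi=p-|\pi|$ its \emph{excess}. The symbol $\sum^\pi$ denotes summation over all coordinates $\alpha_1,\dots,\alpha_p$ and all sites $z_1,\dots,z_p$ that are constant on each block. Different blocks may use the same site.

\begin{lemma}[Each repeated site costs one step size]\label{lem:inf}
\[
\sum\nolimits^\pi\sup_\theta\big|\partial_{z_1}^{\alpha_1}\cdots\partial_{z_p}^{\alpha_p}\Phi_u\big|\le K\eta^{\ex\pi}.
\]
\end{lemma}

\subsection{Expansion in cycles}

Let $\bar\theta=\E\theta$. For a block $S$ whose site has type $c$, let $\kappa_S$ be the joint cumulant of the centered coordinates $(\alpha_a)_{a\in S}$ under $P_c$. Define
\[
A_\pi(u)=\sum\nolimits^\pi\Big(\prod_{S\in\pi}\kappa_S\Big)\,\partial_{z_1}^{\alpha_1}\cdots\partial_{z_p}^{\alpha_p}\Phi_u(\bar\theta).
\]

\begin{lemma}[Uniform expansion]\label{lem:exp}
For every $k\ge0$,
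\[
\Big|\E\Phi_u-\sum_{0\le p<2k}\frac1{p!}\sum_{\pi:\ \ex\pi<k}B^{-\ex\pi}A_\pi(u)\Big|\le K(\eta/B)^k,
\]
where $\pi$ ranges over partitions of $\{1,\dots,p\}$.
\end{lemma}

\begin{lemma}[Each repeated site closes at most one cycle]\label{lem:cyc}
On a given network, $A_\pi$ is a linear combination of the functions $u\mapsto\hom_u(F)$ with $\beta(F)\le\ex\pi$.
\end{lemma}

If $g(u,v)\ge k$, Lemma~\ref{lem:cyc} makes the expansions of Lemma~\ref{lem:exp} at $u$ and $v$ identical. This proves Theorem~\ref{thm:order}(i), the stationary case following as $t\to\infty$.

\subsection{From agreement to separation}

For Theorem~\ref{thm:order}(ii), we encode a distinguishing pattern in the loss, with one model coordinate per edge and one monomial per vertex. Sign symmetries isolate the contribution that uses each monomial once.

Theorem~\ref{thm:rigid} allows no such design. Instead, analyticity transfers equality of laws to a strongly contracting regime. There, different past times act on different scales, so the support of one marginal records the response to individual samples. The joint responses to pairs of samples identify the edges.

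\section{Conclusion}

Statistical groups in decentralized SGD form a hierarchy indexed by cycle rank. Equitable partitions give agreement up to $O(\eta/B)$, and each further rank gains one power. For generic regression problems, only automorphisms give exact agreement. Three limitations remain. The stationary results assume strong convexity. The dimension needed to attain the exponent depends on the pattern. The thresholds $\delta_r$ come from compactness and are not explicit.

\begin{thebibliography}{99}\small
\bibitem[Abboud et~al.(2021)]{abboud2021} R.~Abboud, \.I.~\.I.~Ceylan, M.~Grohe, T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. \emph{IJCAI}, 2021.
\bibitem[Cai et~al.(1992)]{cai1992} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem[Damgaard and H\"uffel(1987)]{damgaard1987} P.~H.~Damgaard, H.~H\"uffel. Stochastic quantization. \emph{Physics Reports} 152, 1987.
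\bibitem[Dell et~al.(2018)]{dell2018} H.~Dell, M.~Grohe, G.~Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018.
\bibitem[Dieuleveut et~al.(2020)]{dieuleveut2020} A.~Dieuleveut, A.~Durmus, F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics} 48, 2020.
\bibitem[Dvo\v r\'ak(2010)]{dvorak2010} Z.~Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{Journal of Graph Theory} 64, 2010.
\bibitem[Lacker et~al.(2023)]{lacker2023} D.~Lacker, K.~Ramanan, R.~Wu. Local weak convergence for sparse networks of interacting processes. \emph{Annals of Applied Probability} 33, 2023.
\bibitem[Li et~al.(2026)]{li2026} X.~Li, Q.~Lei, W.~B.~Wu. Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370, 2026.
\bibitem[Lov\'asz(1967)]{lovasz1967} L.~Lov\'asz. Operations with structures. \emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.
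\bibitem[Neuen and Seppelt(2026)]{neuen2026} D.~Neuen, T.~Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.
\bibitem[Ocker et~al.(2017)]{ocker2017} G.~K.~Ocker, K.~Josi\'c, E.~Shea-Brown, M.~A.~Buice. Linking structure and activity in nonlinear spiking networks. \emph{PLoS Computational Biology} 13, 2017.
\bibitem[Oliveira et~al.(2020)]{oliveira2020} R.~I.~Oliveira, G.~H.~Reis, L.~M.~Stolerman. Interacting diffusions on sparse graphs: hydrodynamics from local weak limits. \emph{Electronic Journal of Probability} 25, 2020.
\bibitem[Parisi and Wu(1981)]{parisi1981} G.~Parisi, Y.-S.~Wu. Perturbation theory without gauge fixing. \emph{Scientia Sinica} 24, 1981.
\bibitem[Roberson(2022)]{roberson2022} D.~E.~Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
\bibitem[Schaub et~al.(2016)]{schaub2016} M.~T.~Schaub, N.~O'Clery, Y.~N.~Billeh, J.-C.~Delvenne, R.~Lambiotte, M.~Barahona. Graph partitions and cluster synchronization in networks of oscillators. \emph{Chaos} 26, 2016.
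\bibitem[Sorrentino et~al.(2019)]{sorrentino2019} F.~Sorrentino, A.~B.~Siddique, L.~M.~Pecora. Symmetries in the time-averaged dynamics of networks: reducing unnecessary complexity through minimal network models. \emph{Chaos} 29, 2019.
\bibitem[Stewart et~al.(2003)]{stewart2003} I.~Stewart, M.~Golubitsky, M.~Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. \emph{SIAM J. Applied Dynamical Systems} 2, 2003.
\bibitem[Versini et~al.(2026)]{versini2026} L.~Versini, P.~Mangold, A.~Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
\bibitem[Xu et~al.(2026)]{xu2026} V.~Xu, L.~Wang, C.~Leng, F.~He. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:inf}}

Write $z_a=(s_a,j_a)$ and fix the times $s_a$. For nonempty $S\subseteq\{1,\dots,p\}$, put $\partial_S=\prod_{a\in S}\partial_{z_a}^{\alpha_a}$, $s_S=\min_{a\in S}s_a$, and
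\[
I_t(S)=\max_i\sum_{(j_a,\alpha_a)_{a\in S}}\sup_\theta|\partial_Sw_i(t)|.
\]
This vanishes unless $s_a<t$ for all $a\in S$. With $\rho=1-\eta\mu/2\ge1/2$, we claim that
\begin{equation}\label{eq:decay}
I_t(S)\le K\eta^{|S|}\rho^{\,t-s_S}.
\end{equation}

Apply $\partial_S$ to \eqref{eq:sgd}. Since $\ell$ is affine in $\theta$, at most one derivative falls directly on $\theta_{t,i}$. With $\ell_\alpha=\partial\ell/\partial\theta^\alpha$, the chain rule gives
\begin{align}
\partial_Sw_i(t+1)={}&\sum_jJ_{ij}\,\partial_Sw_j(t)-\eta\sum_{\sigma\vdash S,\ |\sigma|\ge2}\nabla^{|\sigma|+1}\ell\,\big[\partial_Tw_i(t):T\in\sigma\big]\notag\\
&-\eta\sum_{a\in S}\one\{z_a=(t,i)\}\sum_{\sigma\vdash S\setminus\{a\}}\nabla^{|\sigma|+1}\ell_{\alpha_a}\big[\partial_Tw_i(t):T\in\sigma\big].\label{eq:chain}
\end{align}
Here $\sigma\vdash S$ means that $\sigma$ is a partition of $S$. The derivatives of the loss are evaluated at $(w_i(t),\theta_{t,i})$, so they are bounded.

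Induct on $|S|$. By \eqref{eq:jac} and the induction hypothesis, for $t\ge s_S$,
\[
I_{t+1}(S)\le(1-\eta\mu)I_t(S)+K\eta^{|S|}\rho^{\,t-s_S}\Big(\eta+\sum_{a\in S}\one\{s_a=t\}\Big).
\]
For the last term we used that it vanishes unless all times other than $s_a$ precede $t$. Since $1-\eta\mu\le\rho^2$, the ratio $y_t=I_t(S)/(\eta^{|S|}\rho^{t-s_S})$ satisfies
\[
y_{t+1}\le\rho y_t+2K\Big(\eta+\sum_a\one\{s_a=t\}\Big).
\]
Thus $y_t\le2K(2/\mu+|S|)$, which proves \eqref{eq:decay}.

The chain rule transfers \eqref{eq:decay} to $\Phi_u$. Requiring the agents $j_a$ to coincide within blocks only decreases the sum. With $b=|\pi|$, the remaining sum over block times is at most $K\eta^p\sum_{n\ge1}bn^{b-1}\rho^n\le K\eta^{p-b}$. The case $p=0$ is the boundedness of $\Phi_u$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

The case $k=0$ is again boundedness, so let $k\ge1$. The vectors $\delta_z=\theta_z-\bar\theta_z$ are independent and centered, and $\E|\delta_z|^p\le KB^{-p/2}$.

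Order the sites and Taylor expand $\Phi_u$ in one site at a time. A term that has accumulated degree $p'<2k$ is expanded in the next site with a remainder of order $\max\{2,2k-p'\}$. Remainders are not expanded further. Terms of degree exactly one in the current site have mean zero and are discarded at once.

The polynomial terms that survive have the same expectation as the Taylor polynomial $\mathcal T$ of $\Phi_u$ at $\bar\theta$ of degree $2k-1$. Each remainder is indexed by distinct sites $z_1,\dots,z_b$ and orders $p_1,\dots,p_b\ge2$ with total $p\in\{2k,2k+1\}$, and each index occurs at most once. Its expected absolute value is at most $KB^{-p/2}$ times the sum of the suprema of the corresponding derivatives. Since $p-b\ge k$, Lemma~\ref{lem:inf} gives
\[
|\E\Phi_u-\E\mathcal T|\le K(\eta/B)^k.
\]

Joint cumulants involving different sites vanish. A cumulant of order $r$ at one site is $B^{1-r}$ times that of a single sample. The moment-cumulant formula therefore gives
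\[
\E\mathcal T=\sum_{p<2k}\frac1{p!}\sum_\pi B^{-\ex\pi}A_\pi(u).
\]
By Lemma~\ref{lem:inf}, the terms with $\ex\pi\ge k$ are $O((\eta/B)^k)$. \qed

\subsection{Proof of Lemma~\ref{lem:cyc}}\label{app:cyc}

Take a tree pattern with marked vertices $(o_a)_{a\in S}$, not necessarily distinct. Restricting the sum for $\hom_i$ to maps with $\phi(o_a)=j_a$ gives a function of $i$ and $(j_a)_{a\in S}$. Let $\mathcal K_S$ be the span of these functions. Then:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $\mathcal K_S$ is invariant under $L$ acting on $i$, by attaching a new root;
\item $\mathcal K_S\mathcal K_{S'}\subseteq\mathcal K_{S\cup S'}$ for disjoint $S$ and $S'$, by gluing roots;
\item $\one\{i=j_a\}\in\mathcal K_{\{a\}}$, and $\mathcal K_\emptyset$ contains the type indicators.
\end{itemize}
In particular, $\mathcal K_\emptyset$ is a unital subalgebra of $\R^V$. It therefore consists of all functions constant on the cells of some partition, and it is closed under composition with arbitrary functions.

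Set $\theta=\bar\theta$. By \eqref{eq:sgd}, each coordinate of $i\mapsto w_i(t)$ lies in $\mathcal K_\emptyset$. So do the derivatives of the loss along this trajectory. Induction on $t$ in \eqref{eq:chain} shows that, for fixed $(s_a,\alpha_a)$, each coordinate of $\partial_Sw_i(t)$ lies in $\mathcal K_S$. The same follows for $\partial_S\Phi_i$.

Summing over agents that are constant on the blocks of $\pi$ identifies the marked vertices within each block. This is at most $\ex\pi$ identifications in a tree, so the resulting pattern has cycle rank at most $\ex\pi$. A term that identifies different types is zero. The cumulants depend on the agents only through their types, which the pattern fixes. \qed

\paragraph{Derivatives in the data.}
We need one extension. Suppose that $P_c$ is translated, within $\Theta$, by $\sum_a\varepsilon_av_{a,c}$ for fixed vectors $v_{a,c}$. Differentiating $\E\Phi_u$ in $\varepsilon_a$ replaces $\Phi_u$ by $\sum_zv_{a,\tau(z)}\cdot\partial_z\Phi_u$. This adds a singleton block with a type-dependent weight, which leaves the excess unchanged. Hence Lemmas~\ref{lem:inf} and~\ref{lem:cyc} hold for the differentiated function. So does Lemma~\ref{lem:exp}, whose proof uses $\Phi_u$ only through Lemma~\ref{lem:inf}. For every multi-index $\mathbf n$ and $g(u,v)\ge k$, we obtain
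\begin{equation}\label{eq:shift}
\big|\partial_\varepsilon^{\mathbf n}\big(\E\Phi_u-\E\Phi_v\big)\big|\le K_{\mathbf n}(\eta/B)^k,
\end{equation}
uniformly in $t,\varepsilon,\eta$ and $B$.

\subsection{Proof of Theorem~\ref{thm:order}(ii)}

\paragraph{Preparing the pattern.}
Choose $F$ of rank $g$ with $\hom_u(F)\ne\hom_v(F)$. Replace each loop at a vertex $a$ by two parallel edges from $a$ to a new vertex of the same type. Add an untyped vertex $*$ and an edge $e_0$ from $*$ to the root. The resulting multigraph $F'$ is loopless and has rank $g$. Put $U=V(F')\setminus\{*\}$. For symmetric matrices $(G_e)$, define the multilinear form
\[
Z_i\big((G_e)\big)=\sum_{\phi(*)=i}\ \prod_{e=ab}(G_e)_{\phi(a)\phi(b)},
\]
where $\phi$ preserves types on $U$. Let $Z=Z_u-Z_v$.

A suitable choice of $G_e\in\{I,L\}$ gives $Z_i=\hom_i(F)$, so $Z$ is not identically zero on polynomials in $L$. The resolvents $(\omega I+L)^{-1}$ with $\omega\in[1,2]$ span these polynomials, because the functions $\omega\mapsto1/(\omega+\xi)$ are linearly independent for distinct $\xi\ge0$. We can therefore choose $\omega_e\in[1,2]$ such that
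\begin{equation}\label{eq:Z}
Z\big((H_e^{-1})\big)\ne0,\qquad H_e=\omega_eI+L.
\end{equation}

\paragraph{The learning problem.}
Use one coordinate $w^e$ for each edge of $F'$, so that $m_0=|E(F')|$. Take $w^0=0$, $\theta=(\zeta,h)$ and
\[
\ell(w;\theta)=\sum_e\Big(\frac{\omega_e}2(w^e)^2-\zeta_ew^e\Big)+\chi(w)\sum_{a\in U}h_a\prod_{e\ni a}w^e .
\]
Here $\chi$ is smooth, radial, compactly supported, and equal to one on a neighborhood of the ball of radius $2(\sqrt{2m_0}+1)$. Let $\Theta=\{|\zeta_e|\le\sqrt2,\ |h_a|\le\varepsilon_0\}$. For small $\varepsilon_0$ we have $\frac12I\preceq\nabla^2\ell\preceq3I$ and $|\nabla\ell(0;\theta)|\le\sqrt{2m_0}+1$. The iterates then stay where $\chi=1$.

Under $P_c$, let the $\zeta_e$ be independent and uniform on $\{\pm\sqrt2\}$. Let $h_a=\varepsilon_a$ if $a$ has type $c$, and $h_a=0$ otherwise. Set
\[
\Psi_t(\varepsilon)=\E w_u^{e_0}(t)-\E w_v^{e_0}(t).
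\]

\paragraph{Reduction to one derivative.}
Fix $a\in U$ and a simple path from $*$ to $a$. Reverse the signs of $w^e$ and $\zeta_e$ on its edges. This preserves the noise law, reverses $w^{e_0}$, and changes the sign of the monomial of $a$ only. So $\Psi_t$ is odd in each $\varepsilon_a$, and it vanishes when any $\varepsilon_a$ does. With $\partial_U=\prod_a\partial/\partial\varepsilon_a$, it follows that $\Psi_t(\epsilon,\dots,\epsilon)=\int_{[0,\epsilon]^U}\partial_U\Psi_t$. Applying \eqref{eq:shift} to the gradient of $\partial_U\Psi_t$ gives, for $0<\epsilon\le\varepsilon_0$,
\begin{equation}\label{eq:odd}
|\Psi_t(\epsilon,\dots,\epsilon)|\ge\epsilon^{|U|}\big(|\partial_U\Psi_t(0)|-K\epsilon(\eta/B)^g\big).
\end{equation}

\paragraph{Computing the derivative.}
Take $\eta$ so small that $\eta H_e\preceq\frac12I$ for all $e$. At $\varepsilon=0$, the coordinates are independent centered linear processes $y^e(t)\in\R^V$. Their stationary covariance at lag $n\ge0$ is
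\[
\frac\eta B(I-\eta H_e)^n\big(H_e-\tfrac\eta2H_e^2\big)^{-1}.
\]
Let $\one_a\in\R^V$ indicate the agents having the type of $a$. For general $\varepsilon$, with entrywise products of vectors,
\[
w^e(t)=y^e(t)-\eta\sum_{s<t}(I-\eta H_e)^{t-s-1}\sum_{a\in e\cap U}\varepsilon_a\one_a\prod_{e'\ni a,\ e'\ne e}w^{e'}(s).
\]
Iterate this identity from $w^{e_0}(t)$ and extract the coefficient of $\prod_a\varepsilon_a$. Each vertex of $U$ must be used exactly once. A factor $w^e$ created at $a$, where $e=ab$, either becomes $y^e$ or is expanded using $b$. The expanded edges thus form a spanning tree $T$ of $F'$ rooted at $*$, and every spanning tree arises once. Each of the $g$ other edges contributes one factor $y^e$ at each endpoint, and hence one covariance.

Let $\Pi_\xi$ be the spectral projections of $L$. Letting $t\to\infty$ by dominated convergence, we get
\begin{equation}\label{eq:der}
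\lim_{t\to\infty}\partial_U\Psi_t(0)=(-1)^{|U|}(\eta/B)^g\sum_{(\xi_e)}S_\eta(r)\,Z\big((\Pi_{\xi_e})\big),\qquad r_e=\omega_e+\xi_e,
\end{equation}
where
\[
S_\eta(r)=\sum_T\eta^{|U|}\sum_{n}\ \prod_{e=ab\in T}(1-\eta r_e)^{|n_a-n_b|-1}\prod_{e=ab\notin T}\frac{(1-\eta r_e)^{|n_a-n_b|}}{r_e-\eta r_e^2/2}.
\]
The inner sum runs over integer backward times with $n_*=0$ that strictly increase along $T$ away from $*$. These are Riemann sums, dominated by the exponential decay along the tree edges. Therefore
\begin{equation}\label{eq:S}
\lim_{\eta\to0}S_\eta(r)=\Big(\prod_er_e^{-1}\Big)\sum_T\Big(\prod_{e\in T}r_e\Big)\int\exp\Big(-\sum_{e=ab}r_e|s_a-s_b|\Big)ds,
\end{equation}
where the integral is over real times with $s_*=0$ that increase along $T$.

We show that the sum over $T$ equals one. Split the integrals according to the ordering $0<s_{a_1}<s_{a_2}<\cdots$. Put $V_j=\{*,a_1,\dots,a_{j-1}\}$, and write $r(X,Y)$ for the total rate of the edges between $X$ and $Y$. The integral over this ordering is $\prod_jr(V_j,V_j^c)^{-1}$. A compatible tree chooses, for each $j$, one edge from $a_j$ to $V_j$. The ordering therefore contributes
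\[
\prod_j\frac{r(V_j,\{a_j\})}{r(V_j,V_j^c)}.
\]
This is the probability of that ordering when a set grows from $\{*\}$ by crossing a boundary edge chosen in proportion to its rate. These probabilities sum to one.

By \eqref{eq:S} and multilinearity, the sum in \eqref{eq:der} tends to $Z((H_e^{-1}))$, which is nonzero by \eqref{eq:Z}. That sum does not depend on $B$. Hence $\lim_t|\partial_U\Psi_t(0)|\ge c_1(\eta/B)^g$ for some $c_1>0$, all small $\eta$ and all $B$. Fix a positive $\epsilon\le\min\{\varepsilon_0,c_1/(2K)\}$ and let $t\to\infty$ in \eqref{eq:odd}. \qed

\subsection{Proof of Theorem~\ref{thm:order}(iii)}

Take $w^0=0$ and pad the problem above with $m-m_0$ decoupled coordinates of unit curvature. After appending a constant coordinate to each sample, both losses are linear in $\theta$. All the mixtures then share one loss $\ell$, with samples $((1-\lambda)\theta^0,\lambda\theta^1)$ in one compact convex set. Their invariant radius $R$ has a bound independent of the cutoff, so we may choose $\chi=1$ on the ball of radius $R+1$. Decrease $\eta_0$ so that it satisfies \eqref{eq:sgd} for this loss.

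The gradient $\nabla\ell$ extends holomorphically to a complex neighborhood of the ball of radius $R$. Choose $\delta_1>0$ so that complex displacements of $w$ and $\theta$ by at most $\delta_1$ change the Hessian by at most $\mu/2$ in norm. On this region \eqref{eq:jac} holds with $\mu/2$ in place of $\mu$. If every $\theta_z$ is displaced by at most $\delta_2\le\delta_1$, the sup-norm deviation $d_t$ from the real trajectory satisfies
\[
d_{t+1}\le(1-\eta\mu/2)d_t+K\eta\delta_2\qquad\text{whenever }d_t\le\delta_1.
\]
For small $\delta_2$, induction gives $d_t\le2K\delta_2/\mu<\delta_1$ for all $t$.

The proofs of Lemmas~\ref{lem:inf}--\ref{lem:cyc}, with $f(w)=w^{e_0}$, thus apply to complex $\lambda$ in a convex neighborhood of $[0,1]$ that is independent of $t,\eta,B$. On it, the functions $(B/\eta)^g(\E w_u^{e_0}(t)-\E w_v^{e_0}(t))$ are holomorphic and uniformly bounded. By Vitali's theorem they converge as $t\to\infty$ to holomorphic functions $\psi_{\eta,B}$. These are uniformly bounded, and $|\psi_{\eta,B}(1)|\ge c$ by the proof of (ii).

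Suppose that the claim fails. Since $\operatorname{gap}_\lambda\ge(\eta/B)^g|\psi_{\eta,B}(\lambda)|$, there are $\delta_n\to0$ and members $\psi_n$ of this family for which $\{\lambda\in[0,1]:|\psi_n(\lambda)|<\delta_n\}$ has measure bounded below. By Montel's theorem, a subsequence converges uniformly on $[0,1]$ to a holomorphic function that is nonzero at $1$. This limit has finitely many zeros in $[0,1]$, so those measures tend to zero, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rank}(i)--(iii)}

\textbf{Part (i).} The space $\mathcal K_\emptyset$ of Appendix~\ref{app:cyc} is the smallest $L$-invariant algebra containing the type indicators, because every rooted tree is built by attaching and gluing roots. The functions constant on the cells of a partition form such an algebra exactly when the partition is externally equitable.

\textbf{Part (ii).} The process is Gaussian. Its drift and diffusion matrices are sums of Kronecker products whose network factors are $L$ or type projections. Expand the matrix exponentials in the formulas for its mean and covariance. The mean at $u$ becomes a convergent series in counts of paths rooted at $u$. The covariance block at $u$ becomes a convergent series in the $(u,u)$ entries of words in $L$ and type projections. Those entries are linear combinations of counts of rank at most one. Both series therefore agree at $u$ and $v$.

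\textbf{Part (iii).} Automorphisms preserve all counts. Conversely, let $\mathcal H$ be the component of $u$. For each of its edges $ab$, choose a polynomial $p_{ab}$ that equals one at $L_{ab}$ and vanishes at zero and at every other off-diagonal value of $L$. Sum $\prod_{ab}p_{ab}(L_{\phi(a)\phi(b)})$ over injective type-preserving maps $\phi:V(\mathcal H)\to V$ with $\phi(u)=i$. This counts the embeddings of $\mathcal H$ that preserve edge weights and send $u$ to $i$.

By M\"obius inversion over vertex identifications, this number is a linear combination of pattern counts at $i$. The patterns are connected because $p_{ab}(0)=0$. If their counts agree at $u$ and $v$, the component of $u$ embeds in that of $v$, with $u\mapsto v$. The symmetric argument gives an embedding in the other direction. The two finite components then have equally many vertices and edges, so the embedding is an isomorphism. It extends to an automorphism, exchanging the components if they are distinct.

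For equal weights each $p_{ab}$ can be linear. Every pattern used then has at most as many edges as the network, and its rank is at most its number of edges. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Step 1: analyticity.}
Consider the Banach space of bounded measurable $\R^m$-valued functions of the batch configuration, the time $t\in\mathbb Z$ and the agent. The stationary solution is the fixed point of the map defined by \eqref{eq:sgd} on this space. The map is jointly real analytic in the function and in $\vartheta\in\mathcal U$, since each $\Lambda'$ extends holomorphically near every compact interval. Its derivative in the function has norm at most $1-\eta\mu<1$. By the analytic implicit function theorem, the fixed point is analytic in $\vartheta$. So is every moment of $\nu_u$ and $\nu_v$.

If some moment difference is not identically zero, its zero set is closed and null, and we are done. Otherwise, as the laws have bounded support,
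\begin{equation}\label{eq:all}
\nu_u=\nu_v\qquad\text{for every }\vartheta\in\mathcal U.
\end{equation}
We deduce from \eqref{eq:all} that the rooted networks are isomorphic.

\paragraph{Step 2: separating scales.}
Give the first sample of type $c$ the feature vector $(x_c,0,\dots,0)$, give all other samples the feature vector zero, and write $\Lambda_c=\Lambda_{c,1}$. Let $h_n(i)\in\{0,1/B,\dots,1\}$ be the frequency of the first sample in the batch of agent $i$ at time $-n-1$. Every assignment of finitely many of these values has positive probability. Put $\gamma=1-\eta\mu$ and $P=\gamma I-\eta L$. The first coordinates $X_n$ at time $-n$ satisfy
\begin{equation}\label{eq:back}
X_n(i)=(PX_{n+1})(i)-\eta\,h_n(i)\,x_{\tau(i)}\,\Lambda_{\tau(i)}'\big(x_{\tau(i)}X_{n+1}(i)\big).
\end{equation}

Fix $N$ and run \eqref{eq:back} from $X_N=0$. Let $p_h(\gamma,\eta,x)$ be the Taylor polynomial of degree $N$ in $(\gamma,\eta)$, at $(0,0)$, of the resulting $X_0(u)$. Its coefficients are polynomials in $x$. By local finiteness, $p_h$ takes finitely many values as $h$ varies. Define $p'_{h'}$ in the same way on $(\mathcal G',v)$. We claim that
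\begin{equation}\label{eq:sets}
\{p_h\}=\{p'_{h'}\}.
\end{equation}

Choose $(\gamma,\eta,x)$ with $0<\eta(D+M_0\max x_c^2)<\gamma$ at which distinct polynomials in these two sets take distinct values. For small $s>0$, the point $(s\gamma,s\eta,x)$ corresponds to a parameter in $\mathcal U$, with $\mu=(1-s\gamma)/(s\eta)$. There each step contracts by $s\gamma$, and the stationary solution has size $O(1/\mu)=O(s)$. Its value at $u$ is therefore $p_h(s\gamma,s\eta,x)+O(s^{N+1})$, uniformly in $h$. The same holds at $v$.

Two distinct polynomials from our sets restrict to distinct polynomials in $s$ of degree at most $N$. For small $s$ they differ by at least a positive constant times $s^N$. Since every value occurs with positive probability, \eqref{eq:all} forces \eqref{eq:sets}.

\paragraph{Step 3: responses to one and two samples.}
Let $h_n^c$ be $h_n$ multiplied by the indicator of type $c$, and let $e_i$ denote the coordinate vectors of $\R^V$. By \eqref{eq:back}, the parts of $p_h$ of degrees one and three in $x$ are
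\begin{gather*}
-\eta\sum_c\Lambda_c'(0)x_c\sum_{n<N}e_u^\top P^nh_n^c,\\
\eta^2\sum_{c,c'}\Lambda_c''(0)\Lambda_{c'}'(0)\,x_c^2x_{c'}\sum_{n'<n<N}e_u^\top P^{n'}\diag(h_{n'}^c)P^{n-n'-1}h_n^{c'}.
\end{gather*}
In both expressions, the terms with index $n$ are homogeneous of degree $n+1$ in $(\gamma,\eta)$. The monomial $x_c^2x_{c'}$ determines $(c,c')$, and the derivatives of $\Lambda$ that appear are nonzero. Hence $p_h$ determines, for all $n<N$ and all $c$, the polynomials
\begin{equation}\label{eq:resp}
e_u^\top P^nh_n^c\qquad\text{and}\qquad\sum_{n'<n}e_u^\top P^{n'}\diag(h_{n'})P^{n-n'-1}h_n .
\end{equation}
Let $W=I-L/(2D)$, and define $W'$ likewise. These matrices are symmetric and stochastic, and $(W^k)_{ij}>0$ exactly when $j\in\mathcal B_k(i)$. Substitute $\gamma=1+y$ and $\eta=y/(2D)$ in \eqref{eq:resp}, so that $P=I+yW$.

\paragraph{Step 4: probing a ball.}
Fix $r\ge1$ and list $\mathcal B_r(u)=\{j_1,\dots,j_J\}$. Choose integers $r\le n_1<\dots<n_J$ and put $N=n_J+1$. Set $h_{n_a}=e_{j_a}$, and $h_n=0$ at all other times. By \eqref{eq:sets}, some $h'$ on $\mathcal G'$ has the same responses \eqref{eq:resp}.

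At any other time $n<N$, the first response gives $e_v^\top W'^nh'_n=0$. So $h'_n$ vanishes on $\mathcal B_n(v)$ and contributes nothing to the later second responses. Let $f_a$ equal $h'_{n_a}$ on $\mathcal B_r(v)$ and zero elsewhere. The coefficients of $y^k$ in the first response give
\begin{equation}\label{eq:one}
(W^k)_{uj_a}\one\{\tau(j_a)=c\}=\sum_{i:\ \tau'(i)=c}(W'^k)_{vi}f_a(i),\qquad k\le r.
\end{equation}
For $a<b$ and $k+l\le r$, put
\[
\Delta_{ab}^{kl}=(W^k)_{uj_a}(W^l)_{j_aj_b}-e_v^\top W'^k\diag(f_a)W'^lf_b .
\]
For $d\le r$, the coefficient of $y^d$ in the second response at time $n_b$ gives
\begin{equation}\label{eq:two}
\sum_{a<b}\ \sum_{k+l=d}\binom{n_a}k\binom{n_b-n_a-1}l\Delta_{ab}^{kl}=0.
\end{equation}

The tuple $(f_a)$ may depend on the times, but it has only finitely many possible values. For at least one tuple that occurs, all the equations \eqref{eq:two} hold identically as polynomials in $n_1,\dots,n_J$. Otherwise, choose a nonzero left-hand side for each tuple that occurs. The product of these polynomials would be nonzero and would vanish at all integer points with $r\le n_1<\dots<n_J$, which is impossible.

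Fix such a tuple. By \eqref{eq:one}, $f_a(v)=\one\{j_a=u\}$ and $\Delta_{ab}^{0l}=0$. Given $a<b$, set $n_{a'}=0$ in \eqref{eq:two} for all $a'\notin\{a,b\}$. Only the summand with index $a$ remains. Its binomial products are linearly independent polynomials in $n_a$ and $n_b-n_a-1$. Hence
\begin{equation}\label{eq:zero}
\Delta_{ab}^{kl}=0\qquad(a<b,\ k+l\le r).
\end{equation}

\paragraph{Step 5: recovering the network.}
Take $(k,l)=(r,0)$ in \eqref{eq:zero}. This gives $\sum_i(W'^r)_{vi}f_a(i)f_b(i)=0$, so the $f_a$ have disjoint supports. By \eqref{eq:one} with $k=r$, these supports are nonempty. Therefore $|\mathcal B_r(v)|\ge J=|\mathcal B_r(u)|$. Exchanging the two networks gives equality. Each $f_a$ is thus supported at one agent $j'_a$, and $j_a\mapsto j'_a$ is a bijection of the balls.

Summing \eqref{eq:one} with $k=r$ over $a$ and $c$ gives $\sum_a(W'^r)_{vj'_a}f_a(j'_a)=1$. Since $f_a\le1$ and the weights are positive with sum one, $f_a=e_{j'_a}$. Now \eqref{eq:one} shows that the bijection preserves types and that $(W^k)_{uj_a}=(W'^k)_{vj'_a}$ for $k\le r$. In particular, it preserves distance to the root. Finally, \eqref{eq:zero} with $(k,l)=(r-1,1)$ gives $W_{j_aj_b}=W'_{j'_aj'_b}$ for distinct $j_a,j_b\in\mathcal B_{r-1}(u)$.

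Hence $\mathcal B_{r-1}(u)\cong\mathcal B_{r-1}(v)$ for every $r$. K\"onig's lemma yields an isomorphism of the rooted networks. The simultaneous statement follows because there are countably many pairs of finite rooted networks with rational weights, and isomorphic networks have equal marginals. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

Suppose that $\mathcal B_r(u)\cong\mathcal B_r(v)$, and use the same batches at corresponding agents. Let $d_i$ be the supremum over time of the distance between the two stationary solutions at corresponding agents $i$. Then $d_i\le2R$. For $i\in\mathcal B_{r-1}(u)$, \eqref{eq:jac} gives $(L_{ii}+\mu)d_i\le\sum_jC_{ij}d_j$. Iterating yields $d_u\le2R(D/(D+\mu))^r$. As $R$ is bounded on the parameter ball, the second implication follows.

The degrees are uniformly bounded, and there are finitely many weights and types. The space of rooted connected networks, including the infinite ones, is therefore compact in the topology of agreement on balls. By the second implication and the triangle inequality, $\mathsf d$ is continuous on pairs. The pairs with nonisomorphic $r$-balls form a compact set, on which $\mathsf d>0$ by Theorem~\ref{thm:rigid}. Let $\delta_r$ be the minimum of $\mathsf d$ on this set, or any positive number if the set is empty. \qed

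\section{Case study: parity ladders}\label{app:case}

This appendix proves Theorem~\ref{thm:rank}(iv).

\paragraph{Construction.}
Let $\mathcal H$ be a ladder with $k$ squares, together with a pendant vertex $c_0$ joined to one corner by an edge $e_0$. Its cycle rank is $k$, and its vertices serve as the types. For $c\ne c_0$, the agents of type $c$ are the pairs $(c,S)$, where $S$ is an even subset of the edges at $c$. The agents of type $c_0$ are $u=(c_0,\emptyset)$ and $v=(c_0,\{e_0\})$. Join $(c,S)$ and $(c',S')$ with unit weight when $cc'$ is an edge of $\mathcal H$ that belongs to both or neither of $S$ and $S'$.

Three vertices of $\mathcal H$ have degree two and $2k-1$ have degree three. So there are $2+3\cdot2+4(2k-1)=8k+4$ agents. Each agent has one or two neighbors of each adjacent type, and this number depends only on the types. Degrees are thus at most $6$ and constant on types, and every agent is connected to $u$ or $v$.

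Let $e_0,e_1,e_2$ be the edges at the chosen corner. Its agents with sets $\emptyset$ and $\{e_0,e_2\}$ are adjacent to $u$ and $v$, respectively, and they share a neighbor across $e_1$. The network is therefore connected.

\paragraph{Reduction to linear equations.}
The matrix $L+C$ is diagonal and constant on types. Expanding each edge factor expresses counts for $L$ through counts for $C$, and conversely, using only edge contractions and loop deletions. These do not increase cycle rank, so we may compute $g(u,v)$ with $C$ in place of $L$.

Let $F$ be a pattern with a nonzero count at $u$ or $v$. Its root has type $c_0$, and its types define a graph homomorphism $\sigma:F\to\mathcal H$. The type-preserving homomorphisms from $F$ into the network are the solutions of the following system over $\mathbb F_2$, with one variable $x_{a,e}$ for each vertex $a$ and each edge $e\ni\sigma(a)$:
\[
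\sum_{e\ni\sigma(a)}x_{a,e}=0\quad\text{if }\sigma(a)\ne c_0,\qquad\qquad x_{a,e}+x_{b,e}=0\quad\text{if the edge }ab\text{ lies over }e.
\]
The counts at $u$ and $v$ are the numbers of solutions with $x_{o,e_0}=0$ and $x_{o,e_0}=1$. They differ exactly when $x_{o,e_0}$ vanishes on all solutions, that is, when it is a sum of left-hand sides of the system. For $F=\mathcal H$, the sum of all left-hand sides is $x_{o,e_0}$. Hence $g(u,v)\le k$.

\paragraph{Lower bound on the rank.}
Suppose that $x_{o,e_0}$ is the sum of the left-hand sides indexed by a vertex set $Y$ and an edge set $E'$ of $F$. Put $Y'=Y\cup\{o\}$. Comparing the coefficients of $x_{a,e}$ shows that the number of $E'$-edges at $a$ over $e$ is odd exactly when $a\in Y'$.

For an edge $e=cc'$ of $\mathcal H$, count the $E'$-edges over $e$ from either end. Their number has the parity of $|Y'\cap\sigma^{-1}(c)|$ and also of $|Y'\cap\sigma^{-1}(c')|$. Since $Y'\cap\sigma^{-1}(c_0)=\{o\}$ and $\mathcal H$ is connected, all these numbers are odd.

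Let $X$ be an edge set of $\mathcal H$ with all degrees even. The set of $E'$-edges over $X$ then has even degree at every vertex of $F$, and it is nonempty whenever $X$ is. This defines an injective linear map from the cycle space of $\mathcal H$ to that of $F$. Hence $\beta(F)\ge k$, and $g(u,v)=k$. \qed

\end{document}
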